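\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\sX}{\mathsf{X}}

\begin{document}

\begin{center}
{\Large\textbf{On the Limits of Unbiased Estimation for Discretized Models\\[2pt] with Singular Likelihoods}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider posterior expectations when the forward map is available only through discretizations and the
observations carry one-sided gamma noise, as in the epidemic model of Heng, Jasra, Law and Tarakanov.
The support of the posterior then moves with the level, and for a shape parameter $a<1$ its density can be unbounded.
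Suppose that the prior is uniform on a $d$-dimensional cube and that the forward map lies in a known ball of $C^r$.
A solver with mesh $\Delta$ has a known uniform error bound of order $\Delta^\beta$ and costs $\Delta^{-\omega}$, $\omega>0$; only solver calls are charged.
We find the sharp threshold $\kappa_\star$ for this class. If $\omega<\kappa_\star\beta$, there is an unbiased estimator with finite variance
and finite expected cost for every model and almost every data set. If $\omega>\kappa_\star\beta$, every algorithm, biased or not,
misses the canonical rate for some model, on a set of data of positive probability.
For $a\geq1$ the threshold is $2$. For $a<1$ it is $2-2(1-a)/r$ if $r\geq d$, and $\min\{2a,\,1-(1-2a)d/r\}$ if $r<d$.
Thus, when $a<1$ and $d\geq2$, the threshold jumps at the exponent of the Morse--Sard theorem,
and when $a\leq(1-r/d)/2$ no solver of finite order suffices.
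\end{abstract}

\section{Introduction}

Consider a posterior $\pi$ on $\sX=[0,1]^d$ whose likelihood depends on a forward map $G$, such as the solution operator of a differential equation.
Suppose that one can evaluate only approximations $G_l$, with error $\mathcal{O}(\Delta_l^\beta)$ and cost $\Delta_l^{-\omega}$, where $\Delta_l=2^{-l}$.
Heng, Jasra, Law and Tarakanov \cite{hjlt} combine a random level with four coupled Markov chains to estimate $\pi(\varphi)$ without bias.
If the posteriors, kernels and couplings all inherit the rate $\beta$, and the chains mix uniformly, their estimator has finite variance and finite
expected cost when $\omega<2\beta$.

The last application in \cite{hjlt} describes the under-reporting of infections by subtracting gamma noise from the model output, on a logarithmic scale.
The likelihood vanishes beyond a boundary which is itself known only through the discretizations. If the shape $a$ of the noise is below one,
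the likelihood also blows up at that boundary. The shape is among the parameters being fitted in \cite{hjlt}, by a gradient scheme started at $a=1$,
so both sides of this value are relevant. We ask what becomes of the condition $\omega<2\beta$ in this model when \emph{any} estimator is allowed.

For a uniform prior and forward maps in a known ball of $C^r$, with cost measured in solver calls, the answer is the condition $\omega<\kappa_\star\beta$, where
\begin{equation}\label{eq:kstar}
\kappa_\star(a,r,d)=
\begin{cases}
2, & a\geq1,\\[2pt]
2-2(1-a)/r, & a<1,\ r\geq d,\\[2pt]
\min\{2a,\ 1-(1-2a)d/r\}, & a<1,\ r<d.
\end{cases}
\end{equation}
Below the threshold we construct an estimator that works for every such map and almost every data set. Above it we prove that no algorithm
achieves the canonical Monte Carlo rate in this sense. The case of equality is not treated. The result has three notable features:
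\begin{enumerate}
\item For $a<1$ the posteriors may converge in total variation at the rate $a\beta$ only, so the theory of \cite{hjlt} could at best
lead to $\omega<2a\beta$. When $r\geq d$ and $r>1$ one can do strictly better, and $\omega<2\beta$ is recovered for every $a>0$ as $r\to\infty$.
\item For $a<1$ and $d\geq 2$ the threshold is discontinuous in the smoothness. It tends to $2a$ as $r\uparrow d$, and jumps by $2(1-a)(1-1/d)$ at $r=d$.
\item If $a\leq(1-r/d)/2$ then $\kappa_\star\leq0$, and the task is impossible however large $\beta/\omega$ is.
\end{enumerate}

Our estimators use the randomization of \cite{mcl,rhee}, with increments that are adapted to the level sets of $G$.
For $r\geq d$, Sard's theorem \cite{sard} shows that these sets are regular for almost all data, and the singularity can be straightened by a change of variables.
For $r<d$ a whole interval of data can be critical, as in Whitney's example \cite{whitney}. Yomdin's quantitative form of Sard's theorem \cite{yomdin,yc}
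then bounds the number of cubes in which one has to search. The matching lower bound comes from a Whitney-type function whose pieces are shuffled at random on every scale.

The closest earlier results concern discontinuous functionals in multilevel Monte Carlo. The works \cite{ehm,hst} refine a sample only when it is near the discontinuity,
under a bound on the probability of that event. For solvers with uniform error bounds this gives the canonical rate when $\omega<2\beta$.
The first line of \eqref{eq:kstar} is thus essentially known, and we borrow this device; our contribution is the range $a<1$.
Smoothing of the functional is studied in \cite{gnr}, and root-finding in one coordinate in \cite{bbt}; the construction in Section \ref{sec:high} is related to the latter.
Level sets of smooth functions are approximated by bisection and local interpolation in \cite{bcg}.
Unbiased parameter estimation for inverse problems is developed further in \cite{cjmt}, and multilevel MCMC for diffusions with noiseless observations in \cite{snj}.
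Costs that depend on precision, and lower bounds for individual inputs, are classical topics in information-based complexity \cite{plaskota,tww}.
We know of no earlier sharp threshold for unbounded likelihoods.

The remainder is organized in three sections and an appendix. Section \ref{sec:frame} sets out the model and states the two theorems.
Section \ref{sec:est} describes the estimators, and Section \ref{sec:ex} the examples that show their optimality. All proofs are collected in Appendix \ref{sec:proofs}.

\section{General Framework}\label{sec:frame}

\subsection{Notations}

For a vector, $|\cdot|$ is the maximum norm; for a set, it is Lebesgue measure. Balls, lengths and singular values are Euclidean,
and singular values are listed in decreasing order. The coordinatewise product of vectors is $t\circ u$.
For $r>0$, $C^r$ consists of the maps with bounded continuous derivatives up to order $\lfloor r\rfloor$, those of top order being
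$(r-\lfloor r\rfloor)$-H\"older if $r$ is not an integer. It carries its usual norm. We write
$$
\kappa=\omega/\beta .
$$
The letters $c,C$ denote positive finite constants which may change from line to line and never depend on a level or scale.

\subsection{Motivating Example}

\subsubsection{Problem Specification}

Let $G:\bbR^d\to\bbR^P$, where $d,P\geq1$ are arbitrary, and let $X$ be uniform on $\sX$. One observes $Y=G(X)-\Gamma$, where the components of $\Gamma$ are
independent of each other and of $X$, with density
$$
p(u)=\frac{u^{a-1}e^{-u/b}}{\Gamma(a)b^a}\,\bbI_{(0,\infty)}(u),\qquad \theta=(a,b)\in(0,\infty)^2 .
$$
This is the observation model of \cite[Section 4.2]{hjlt}, after taking logarithms and rescaling the parameter box. Set
$$
\gamma_y(x)=\prod_{i=1}^Pp(G_i(x)-y_i),\qquad Z(y)=\int_\sX\gamma_y(x)dx,\qquad \pi_y(\varphi)=\frac1{Z(y)}\int_\sX\varphi(x)\gamma_y(x)dx .
$$
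A subscript $i$ on $G$ always denotes a component. The function $Z$ is the density of $Y$, so $0<Z(y)<\infty$ for almost every $y$ under the law of $Y$.
The quantities of interest are $\pi_y(\varphi)$ and the score $\nabla_\theta\log Z(y)$.

\subsubsection{Discretization}

A \emph{model} is a map $G$ together with Borel approximations $(G_l)_{l\geq0}$. An \emph{algorithm} is a measurable randomized procedure which is given $y$ and $\varphi$.
It may request values $G_l(x)$ at adaptively chosen levels and points, and pays $\Delta_l^{-\omega}$ for each, where $\omega>0$.
It has no other access to the model, and other operations are free.

\subsection{Unbiased Estimation}

The following lemma reduces the problem to unnormalized integrals. The first part is the single term estimator of \cite{rhee}.
The second applies the Poisson estimator \cite{bprf} to $1/Z=\int_0^\infty e^{-sZ}ds$; see \cite{yqks} for a related use.
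Neither part needs the unknown constants, which is important because ours will depend on $y$.

\begin{lem}\label{lem:debias}
\begin{enumerate}
\item Let $(\xi_\iota)$ be countably many estimators with $\bbE[\xi_\iota^2]\leq KV_\iota$ and expected costs at most $KC_\iota$.
Suppose that $V_\iota>0$ and $C_\iota\geq1$ are known and that $\sum_\iota\sqrt{V_\iota C_\iota}<\infty$.
Then $\sum_\iota\bbE[\xi_\iota]$ has an unbiased estimator with finite variance and finite expected cost, which does not use $K$.
\item If $Z>0$ has an unbiased estimator with finite variance and finite expected cost, then so does $1/Z$. No bound on $Z$ or on the variance is used.
\end{enumerate}
\end{lem}

It will therefore be enough to estimate
\begin{equation}\label{eq:I}
\mathcal{I}(y)=\int_\sX\varphi(x)\prod_{i=1}^Pf_i(G_i(x)-y_i)\,dx,\qquad y\in[-1,1]^P,
\end{equation}
where each $f_i$ is a known function which vanishes outside $(0,1/4)$, is $C^1$ on $(0,\infty)$ and satisfies
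\begin{equation}\label{eq:f}
|f_i(u)|+u|f_i'(u)|\leq Cu^{\alpha-1}\qquad\text{for a fixed }\alpha\in(0,1).
\end{equation}

\subsection{Theoretical Results}

\subsubsection{Assumptions and Results}

The numbers $r,\beta,B>0$ are fixed. They are known to the algorithm, as are $\theta$ and $\omega$.
\begin{itemize}
\item[(\textbf{A1})] $\|G\|_{C^r}\leq B$.
\item[(\textbf{A2})] $\sup_x|G_l(x)-G(x)|\leq\delta_l:=B\Delta_l^\beta$ for every $l\geq0$.
\end{itemize}

\begin{theorem}\label{theo:up}
Suppose that $\omega<\kappa_\star(a,r,d)\beta$. There is an algorithm with the following property. For every model satisfying (A1--2),
almost every $y$ under the law of $Y$, and every Lipschitz $\varphi$, it returns an unbiased estimator of $\pi_y(\varphi)$ with finite variance and finite expected cost.
The same holds for $\nabla_\theta\log Z(y)$.
\end{theorem}

\begin{theorem}\label{theo:low}
Suppose that $\omega>\kappa_\star(a,r,d)\beta$. There is a smooth $\varphi$ with the following property. Let $(A_n)_{n\geq1}$ be the outputs of any algorithms, the $n$th costing at most $n$.
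Then there is a model satisfying (A1--2), with $\|G_l\|_{C^r}\leq B$ for all $l$, such that
$$
\big(\sqrt n\,\{A_n-\pi_y(\varphi)\}\big)_{n\geq1}
$$
is not tight, for all $y$ in a set of positive probability under the law of $Y$. In particular, no algorithm estimates $\pi_y(\varphi)$ as in Theorem \ref{theo:up}.
\end{theorem}

\subsubsection{Discussion of Assumptions}

No transversality is assumed, and $G(X)$ need not have a density. The only protection against degeneracy is that a null set of data, depending on the model, is discarded.
The variance and cost in Theorem \ref{theo:up} are not claimed to be bounded uniformly in $y$.

Charging only for solver calls strengthens Theorem \ref{theo:low}. Its proof is unchanged if a call also returns derivatives of $G_l$ at the point,
so gradient-based samplers are covered. By contrast, Theorem \ref{theo:up} is a statement about solver calls only.
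Its estimators solve equations and sample from sets defined by known interpolants, and we make no claim about the practical cost of those steps.

\subsubsection{Implication of Results}

Take $a<1$, $d=P=1$, and $G(x)=x$, $G_l(x)=x-\Delta_l^\beta$ on $\sX$. For $y\in(0,1)$ the posterior gives mass of order $\Delta_l^{a\beta}$ to $(y,y+\Delta_l^\beta)$, where the level-$l$ posterior vanishes.
The total variation exponent $\beta_1$ of \cite{hjlt} is then at most $a\beta$, which explains the benchmark $2a$ in the introduction.
The epidemic model has $d=3$, for which $\kappa_\star$ takes the following values.
\begin{center}
\begin{tabular}{c|ccccc}
 & $r=1$ & $r=2$ & $r\uparrow3$ & $r=3$ & $r\to\infty$\\ \hline
$a=1/4$ & $-1/2$ & $1/4$ & $1/2$ & $3/2$ & $2$\\
$a=1/2$ & $1$ & $1$ & $1$ & $5/3$ & $2$\\
$a=3/4$ & $3/2$ & $3/2$ & $3/2$ & $11/6$ & $2$
\end{tabular}
\end{center}
The Runge--Kutta solver used there has $\kappa=1/4$. With such a solver, a known $C^3$ bound makes unbiased estimation of the score possible for every shape $a>0$.
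A $C^2$ bound does not suffice for posterior expectations when $a<1/4$.

\section{Specific Estimators}\label{sec:est}

For $0<\delta\leq1$, write $G^\delta$ for the first $G_l$ with $\delta_l\leq\delta$. Evaluating it, which we call an evaluation \emph{at accuracy $\delta$}, costs at most $C\delta^{-\kappa}$.
On a cube $Q$ of side $\rho\leq C$, tensor-product interpolation of boundedly many values at accuracy $1\wedge\rho^r$ gives a polynomial map $q_Q$ of bounded degree.
By Taylor's theorem, on $Q$,
\begin{equation}\label{eq:interp}
|G-q_Q|\leq C_0\rho^r,\qquad\text{and}\qquad\|\nabla(G-q_Q)\|\leq C_0\rho^{r-1}\ \text{ if }r\geq1 .
\end{equation}
If $r<1$ we take $q_Q$ constant.

\subsection{Up to the Morse--Sard Exponent}\label{sec:low}

Let $r\leq d$ and fix $\eta\in(0,1)$. For $t\in\{1,\frac12,\frac14,\dots\}^P$ put
$$
v=\prod_it_i,\qquad\delta=\min_it_i,\qquad S_t=\{x\in\sX:|G_i(x)-y_i|\leq t_i\text{ for all }i\}.
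$$
We shall split \eqref{eq:I} into pieces of height $v^{\alpha-1}$ supported on the sets $S_t$. These sets have volume of order $v$ on average over $y$,
so sampling from the prior needs about $1/v$ attempts to find one point. The aim is a random quadrature rule which needs only about $v^{-(1-r/d)}$.

Let $\Lambda=\Lambda_0v^{-\eta/2}$, where $\Lambda_0\geq1$ is a large constant. Let $n_\star$ be the least $n\geq0$ with $2^{-nd}\leq v$, and put $s_\star=2^{-n_\star r}$.
On a dyadic cube $Q\subset\sX$ of side $\rho\geq2^{-n_\star}$, write $s=\rho^r$ and $x=x_Q+\rho z$ with $z\in[0,1]^d$.
We treat the rescaled noise as a further variable. For $w=(z,u)\in[0,1]^d\times[-3,3]^P$, define
$$
F_Q(w)=q_Q(x)-t\circ u,\qquad e_Q(w)=G(x)-q_Q(x),\qquad k(x,u)=\frac{v}{(2\delta)^P}\,\bbI\{|G^\delta(x)-t\circ u-y|\leq\delta\}.
$$
Then
\begin{equation}\label{eq:kernel}
\int_{[-3,3]^P}k(x,u)du=1\qquad\text{for }x\in S_t .
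\end{equation}
Moreover $k(x,u)\neq0$ implies $|F_Q(w)+e_Q(w)-y|\leq2\delta$. A point $w$ satisfying this last inequality is called a \emph{solution}.

Call $w$ \emph{critical} if the $P$th singular value of $\nabla F_Q(w)$ is at most $\Lambda s$.
Call $Q$ \emph{active} if $|F_Q(w)-y|\leq(C_0+2)\Lambda s$ for some critical $w$.
At a non-critical point, select the set $J$ of $P$ columns of $\nabla F_Q$ with the largest absolute determinant, breaking ties in a fixed order.
Round the singular values of this submatrix down to integer powers of two, $\lambda_1\geq\dots\geq\lambda_P$.
The non-critical points with given $(J,\lambda_1,\dots,\lambda_P)$ form a \emph{type} $T$.
Write $w=(w_J,w')$, let $T_{w'}\subset\bbR^P$ be the slice of $T$ at $w'$, and set
$$
\lambda_T=\lambda_1\cdots\lambda_P,\qquad
\mathsf{W}_T=\{w':|F_Q-y|\leq C_0s+2\delta\text{ somewhere on }T_{w'}\}.
$$
The types, the sets $\mathsf{W}_T$ and the activity of $Q$ are determined by $q_Q$, without further solver calls. The rule $\mu$ is the weighted sum of the atoms produced as follows.
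\begin{enumerate}
\item Starting from $\sX$, compute $q_Q$ for each cube reached. Divide $Q$ into its $2^d$ children if it is active and $\rho>2^{-n_\star}$. The undivided cubes are the leaves.
\item On the union of the active leaves, draw a Poisson process of intensity $1/v$. Evaluate each point at accuracies $\delta'=s_\star,s_\star/2,\dots$, ending with the first $\delta'\leq\delta$.
Discard it as soon as $|G^{\delta'}_i(x)-y_i|>t_i+\delta'$ for some $i$. Each remaining point is an atom of weight $v$.
\item For each inactive leaf $Q$ and each type $T$, draw a Poisson process of intensity $|Q|/\lambda_T$ on $\mathsf{W}_T$.
For each of its points $w'$, use Lemma \ref{lem:local} to find a set $E\subset T_{w'}$, with $|E|\leq C\delta^P/\lambda_T$, that contains all solutions in the slice.
If $|E|>0$, draw $w_J$ uniformly from $E$, and place an atom of weight $\lambda_T|E|k(x,u)$ at $x$.
\end{enumerate}

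\begin{prop}\label{prop:rule}
Assume (A1--2) with $r\leq d$, and put $\zeta=\max\{\kappa,\,1-(1-\kappa)r/d\}$. There are functions $K_t(y)\geq1$, with $\int_{[-1,1]^P}K_t(y)dy\leq Cv^{-\eta}$, such that the following hold.
The rule $\mu$ has at most $K_t(y)$ atoms on average, and its expected cost is at most $K_t(y)v^{-\zeta}$. For every bounded Borel $H$ that vanishes outside $S_t$,
$$
\bbE[\mu(H)]=\int_\sX H(x)dx,\qquad\bbE[\mu(H)^2]\leq K_t(y)^2v^2\|H\|_\infty^2 .
$$
\end{prop}

\subsection{From the Morse--Sard Exponent Onwards}\label{sec:high}

Let $r\geq d$ and $r>1$. For $h=2^{-n}$, glue the interpolants \eqref{eq:interp} on overlapping cubes of side $2h$ with a smooth partition of unity at scale $h$.
This gives a smooth map $\widetilde G_n$ with
\begin{equation}\label{eq:spline}
|\widetilde G_n-G|\leq Ch^r,\qquad\|\nabla\widetilde G_n-\nabla G\|\leq Ch^{r-1},
\end{equation}
where $C$ is known. Its restriction to any ball of radius $h$ can be obtained at cost $Ch^{-r\kappa}$.

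A \emph{chart} consists of a point $x_0$, a radius $\varrho$, an invertible $d\times d$ matrix $A$, and sets $I\subset\{1,\dots,P\}$, $J\subset\{1,\dots,d\}$ whose sizes add up to $d$. With
$$
\Theta(x)=\big((G_i(x)-y_i)_{i\in I},(x_j)_{j\in J}\big),
$$
we require that, on the closed ball $B(x_0,3\varrho)$,
\begin{equation}\label{eq:chart}
\|A^{-1}\nabla\Theta-\mathrm{Id}\|<\tfrac14,\qquad G_i\neq y_i\ \ (i\notin I),\qquad 0<x_j<1\ \ (j\notin J).
\end{equation}
The estimator has the following steps.
\begin{enumerate}
\item Find finitely many charts whose open balls $B(x_0,\varrho)$ cover $\sX$, and split \eqref{eq:I} with a partition of unity.
\item In each chart, write the integral as a telescoping sum over the maps $\widetilde G_n$.
\item In the $n$th increment, compare the two maps at a common value of $\Theta$ within distance of order $h$ of the singularity, and at a common value of $x$ elsewhere.
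\end{enumerate}
The first comparison has relative error $h^{r-1}$ on a region of mass $h^\alpha$. The second has error $h^r$ times the integral of $u^{\alpha-2}$ over $u>h$. Both are of order $h^{r-1+\alpha}$.

\begin{prop}\label{prop:chart}
Assume (A1--2) with $r\geq d$ and $r>1$, and let $\kappa<2(r-1+\alpha)/r$. For Lebesgue-almost every $y$ and every Lipschitz $\varphi$,
the integral $\mathcal{I}(y)$ has an unbiased estimator with finite variance and finite expected cost, given by a single algorithm.
\end{prop}

\section{Examples}\label{sec:ex}

Three families of models are used for Theorem \ref{theo:low}. They have $P=1$ and are indexed by sequences $\sigma=(\sigma_j)_{j\geq1}$ in a product $\Sigma$ of finite sets.
A \emph{cylinder} is obtained by fixing finitely many coordinates of $\sigma$. In each family:
\begin{itemize}
\item $G^\sigma=2t_0$ on $\{x_1\geq3/4\}$, where $t_0>0$ is a small constant;
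\item $G^\sigma$ and all the $G_l^\sigma$ have $C^r$ norm at most $Ct_0\leq B$, and (A2) holds;
\item for each $l$, the map $G_l^\sigma$ depends on finitely many coordinates of $\sigma$.
\end{itemize}
Such a family is \emph{hard} if, for every cylinder and all large $j$, there are $n_j\in\mathbb{N}$, $\varepsilon_j>0$ and a random triple $(y,\sigma,\sigma')$ such that $n_j\varepsilon_j^2\to\infty$ and:
\begin{itemize}
\item[(H1)] $y$ is uniform on $(0,t_0)$, and each of $\sigma,\sigma'$ lies in the cylinder and is independent of $y$;
\item[(H2)] $|Z^\sigma(y)-Z^{\sigma'}(y)|\geq\varepsilon_j$ with probability at least $3/4$;
\item[(H3)] any algorithm of cost at most $n_j$, run on $\sigma$ and $\sigma'$ with the same random input, returns the same value with probability at least $3/4$.
\end{itemize}

\subsection{A Shift}\label{sec:ex1}

Let $\chi\not\equiv0$ be smooth, with values in $[0,1]$ and support in $(0,1/2)$. For $\sigma_j\in\{0,1\}$ set
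$$
G^\sigma(x)=2t_0+t_0\chi(x_1)\sum_{j\geq1}\sigma_j4^{-j}.
$$
The map $G_l^\sigma$ retains the terms with $2t_04^{-j}>\delta_l$.

\subsection{An Oscillation}\label{sec:ex2}

Let $r\geq1$ and $h_j=2^{-j}$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and supported in $(-1,3/2)$.
Let $\Psi$ be smooth and constant on $(-\infty,-1]$, with $\Psi(z)=z$ on $[0,3/2]$ and $\Psi=2$ on $[2,\infty)$. For $\sigma_j\in\{0,1\}$ set
$$
R^\sigma(z)=\frac z4+c_0\chi(z)\sum_{j\geq1}\sigma_j\frac{h_j^r}{j^2}\sin\frac{2\pi z}{h_j},\qquad G^\sigma(x)=t_0\Psi\big((R^\sigma)^{-1}(x_1)\big).
$$
For small $c_0$, the derivative of $R^\sigma$ is at least $1/8$ and is bounded in $C^{r-1}$, uniformly in $\sigma$. Hence $\|G^\sigma\|_{C^r}\leq Ct_0$.
Deleting the terms of index at least $j$ changes $G^\sigma$ by at most $C_1h_j^r$. The map $G_l^\sigma$ retains the terms with $C_1h_j^r>\delta_l$.

\subsection{A Shuffled Whitney Function}\label{sec:ex3}

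Let $r<r'<d$ and $\nu=d/r'$. For $j\geq1$ put
$$
N_j=2^{d\lceil\nu^j\rceil},\qquad M_j=N_j/2,\qquad t_j=t_{j-1}/M_j .
$$
The cube $[0,1/2]^d$ forms generation $0$ and is its own \emph{core}. The core of each cube of generation $j-1$ is cut into $N_j$ equal children, which form generation $j$.
The core of a child is the concentric cube of half its side. Let $\rho_j$ be the side in generation $j$.
Since $\log_2(1/t_j)=d\nu^{j+1}/(\nu-1)+\mathcal{O}(j)$, we have, as $j\to\infty$,
\begin{equation}\label{eq:scales}
t_{j-1}=t_j^{r'/d+o(1)},\qquad\rho_j=t_j^{1/d+o(1)},\qquad N_j=t_j^{-(1-r'/d)+o(1)} .
\end{equation}
Let $\chi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on the core of $Q$ and supported in the interior of $Q$.

For every cube of generation $j-1$, the coordinate $\sigma_j$ specifies two things. The first is a bijective labelling of its children by $\{1,\dots,M_j\}\times\{0,1\}$.
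The second is a list of bits $\tau_m$, $3\leq m\leq M_j$; we put $\tau_1=\tau_2=0$.
The child $Q$ labelled $(m,0)$ has height $o_Q=(m-1)t_j$, and the child labelled $(m,1)$ has height $o_Q=(m-1-2\tau_m)t_j$. Define
$$
g_j=\sum_{Q\text{ in generation }j}o_Q\chi_Q,\qquad G^\sigma=t_0\chi(x_1)+\sum_{j\geq1}g_j,
$$
where now $\chi$ is smooth, zero on $(-\infty,1/2]$ and equal to $2$ on $[3/4,\infty)$.
We have $\|g_j\|_{C^r}\leq Ct_{j-1}\rho_j^{-r}$, and these bounds sum to at most $Ct_0$ by \eqref{eq:scales} and $r<r'$.
Also $0\leq g_j\leq t_{j-1}-t_j$, so that
\begin{equation}\label{eq:tail}
0\leq\sum_{j'>j}g_{j'}\leq t_j .
\end{equation}
To define $G_l^\sigma$, take the least $j\geq0$ with $3t_j\leq\delta_l$, delete the terms after $g_j$, and set the bits of $\sigma_j$ to zero.
Then (A2) holds. Moreover, $G_l^\sigma$ does not depend on $\sigma_j$ if $\delta_l\geq3t_{j-1}$, and it does not depend on the bits of $\sigma_j$ if $\delta_l\geq3t_j$.

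\begin{prop}\label{prop:hard}
\begin{enumerate}
\item The family of Section \ref{sec:ex1} is hard if $\kappa>2$.
\item The family of Section \ref{sec:ex2} is hard if $a<1$ and $\kappa>2(r-1+a)/r$.
\item The family of Section \ref{sec:ex3} is hard if $a<1$ and $\max\{\kappa,\,1-(1-\kappa)r'/d\}>2a$.
\end{enumerate}
\end{prop}

\appendix

\section{Proofs}\label{sec:proofs}

We deduce the two theorems first, and then prove the results on which they rest.

\subsection{Main Results}

\begin{proof}[Proof of Theorem \ref{theo:up}]
The function $\kappa_\star$ is continuous in its first argument. Choose $\alpha<\min\{a,1\}$ with $\kappa<\kappa_\star(\alpha,r,d)$.
For Lebesgue-almost every $y$, Tonelli's theorem shows that $\prod_i(G_i-y_i)^{\alpha-1}\bbI\{G_i>y_i\}$ is integrable over $\sX$.
For such $y$, dominated convergence allows $Z(y)$ to be differentiated in $\theta$ under the integral.

Let $R=\lceil|y|\rceil$; it is enough to treat each value of $R$ separately. Multiply $p$, $\partial_ap$ and $\partial_bp$ by a smooth cutoff equal to one on $[0,B+R]$,
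and divide $G$ and $y$ by a large constant. This expresses $Z(y)$, $\int\varphi\gamma_y$ and $\nabla_\theta Z(y)$ as finite sums of integrals \eqref{eq:I} that satisfy \eqref{eq:f}.
Once these can be estimated, we multiply by an independent estimator of $1/Z(y)$ from Lemma \ref{lem:debias}.

If $r\geq d$ and $r>1$, Proposition \ref{prop:chart} applies. Otherwise $r<d$ or $r=d=1$.
In both cases $\kappa<\kappa_\star(\alpha,r,d)$ is equivalent to $\zeta<2\alpha$, with $\zeta$ as in Proposition \ref{prop:rule}. Choose $\eta$ with $6\eta<2\alpha-\zeta$.
As $\sum_tv^\eta<\infty$, the sum $\sum_tv^{2\eta}K_t(y)$ is integrable. Hence, for almost every $y$, there is $C_y<\infty$ such that
\begin{equation}\label{eq:Ky}
K_t(y)\leq C_yv^{-2\eta}\qquad\text{for all }t.
\end{equation}
A smooth dyadic partition gives $f_i=\sum_{t_i}f_{i,t_i}$. Here $f_{i,t_i}$ is supported in $[t_i/8,t_i/2]$, is bounded by $Ct_i^{\alpha-1}$, and has Lipschitz constant at most $Ct_i^{\alpha-2}$.
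On $\sX$, put $H_{t,0}=0$ and
$$
H_{t,m}(x)=\varphi(x)\prod_if_{i,t_i}\big(G_i^{\delta2^{-m}}(x)-y_i\big),\qquad m\geq1 .
$$
These functions vanish outside $S_t$, and $|H_{t,m}-H_{t,m-1}|\leq Cv^{\alpha-1}2^{-m}$.
Proposition \ref{prop:rule} with $H=\bbI_{S_t}$ gives $|S_t|\leq K_t(y)v$. So the integrals of these differences are absolutely summable over $(t,m)$, and their sum is $\mathcal{I}(y)$.

Let $\xi_{t,m}=\mu(H_{t,m}-H_{t,m-1})$. Evaluating the integrand at one atom costs at most $C\delta^{-\kappa}2^{\kappa m}\leq Cv^{-\zeta}2^{\kappa m}$.
By Proposition \ref{prop:rule} and \eqref{eq:Ky}, we may use Lemma \ref{lem:debias} with
$$
V_{t,m}=v^{2\alpha-4\eta}4^{-m},\qquad C_{t,m}=v^{-\zeta-2\eta}2^{\kappa m}.
$$
The series $\sum\sqrt{V_{t,m}C_{t,m}}$ converges because $2\alpha-\zeta>6\eta$ and $\kappa<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:low}]
Proposition \ref{prop:hard} supplies a hard family. We use part 1 if $a\geq1$, and part 2 if $a<1$ and $r\geq d$.
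If $a<1$ and $r<d$, then $\kappa>\kappa_\star$ means $\max\{\kappa,1-(1-\kappa)r/d\}>2a$, and we use part 3 with $r'$ close to $r$.
If $P>1$, append zero components to $G$ and to every $G_l$, and take $y_2,\dots,y_P$ uniform on $(-1,0)$.
They cancel from the posterior and can be treated as part of the random input. So we write the argument for $P=1$.

Let $\varphi\geq0$ be a nonzero smooth function of $x_1$ supported in $(3/4,1)$. For $y\in(0,t_0)$,
\begin{equation}\label{eq:ratio}
\pi_y^\sigma(\varphi)=\frac{p(2t_0-y)\int_\sX\varphi}{Z^\sigma(y)} .
\end{equation}
The numerator does not depend on $\sigma$, and both numerator and denominator are bounded below by a positive constant.
Suppose that the conclusion fails for some $(A_n)$. Then, for every $\sigma$, tightness holds for Lebesgue-almost all $y\in(0,t_0)$.
Let $y$ be uniform on this interval, and define
$$
\Sigma_K=\big\{\sigma:\ \bbP\big(\sqrt n\,|A_n^\sigma-\pi_y^\sigma(\varphi)|>K\big)\leq\tfrac1{10}\text{ for all }n\big\},\qquad K\in\mathbb{N}.
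$$
By dominated convergence these sets cover $\Sigma$.

They are also closed in the product topology. Indeed, $A_n$ can afford only finitely many levels, so $A_n^\sigma$ depends on finitely many coordinates.
By (A2), the map $\sigma\mapsto G^\sigma$ is continuous in the uniform norm. Translation is continuous in $L^1$, so $\sigma\mapsto Z^\sigma$ is continuous in $L^1(dy)$.
Thus $A_n^\sigma-\pi_y^\sigma(\varphi)$ is continuous in probability, and the probability in the definition of $\Sigma_K$ is lower semicontinuous.
By Baire's theorem, some $\Sigma_K$ contains a cylinder.

Take the triple $(y,\sigma,\sigma')$ for this cylinder. By (H1), each of $A^\sigma_{n_j},A^{\sigma'}_{n_j}$ is within $K/\sqrt{n_j}$ of its target with probability at least $9/10$.
Since $\int Z^\sigma dy=1$, each of $Z^\sigma(y),Z^{\sigma'}(y)$ is at most $100/t_0$ with probability at least $99/100$.
These four events and those in (H2) and (H3) have failure probabilities adding up to less than one. On their intersection, \eqref{eq:ratio} gives
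$$
c\,\varepsilon_j\leq|\pi_y^\sigma(\varphi)-\pi_y^{\sigma'}(\varphi)|\leq2K/\sqrt{n_j}.
$$
This contradicts $n_j\varepsilon_j^2\to\infty$.

For the last assertion, suppose that an algorithm as in Theorem \ref{theo:up} exists. Run independent copies, charging one extra unit for each, and stop before the budget $n$ is exceeded.
Let $A_n$ be the average of the completed copies, or zero if there are none. Their number, divided by $n$, converges almost surely to a positive constant.
By Kolmogorov's maximal inequality, $\sqrt n\{A_n-\pi_y(\varphi)\}$ is then tight for every model and almost every $y$, which we have just ruled out.
\end{proof}

\subsection{Results for the Upper Bound}

\begin{proof}[Proof of Lemma \ref{lem:debias}]
For part 1, draw $\iota$ with probability $p_\iota\propto\sqrt{V_\iota/C_\iota}$, which is summable as $C_\iota\geq1$, and return $\xi_\iota/p_\iota$.
The second moment and the expected cost are both bounded by multiples of $K\sum\sqrt{V_\iota C_\iota}$.

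For part 2, draw $S$ with density $q(s)=3(1+s)^{-4}$ on $(0,\infty)$, and then a Poisson variable $N$ with mean $S^2$.
With independent copies $\widehat Z_i$ of the estimator, put $\Pi=\prod_{i\leq N}(1-\widehat Z_i/S)$. Then
$$
\bbE[\Pi\mid S]=e^{-SZ},\qquad\bbE[\Pi^2\mid S]=\exp\{-2SZ+\bbE[\widehat Z_1^2]\}.
$$
So $\Pi/q(S)$ has finite second moment and mean $1/Z$. Finally, $\bbE[N]=\bbE[S^2]<\infty$.
\end{proof}

We use two published facts of real algebraic geometry. Their constants depend on the dimensions, the degrees, the number of polynomials and the size of the box, but not on the coefficients.
\begin{itemize}
\item[(F1)] (\cite[Chapter 4]{yc}.) A semialgebraic subset of a bounded box has at most $C$ connected components.
Any two points of one component are joined within it by a piecewise $C^1$ path of length at most $C$.
\item[(F2)] (The quantitative Sard theorem for polynomials, \cite{yomdin,yc}.) Let $F:\bbR^m\to\bbR^P$ be polynomial, with $m\geq P$, and let $\lambda_1\geq\dots\geq\lambda_P\geq0$.
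Consider the points of a bounded box at which the $i$th singular value of $\nabla F$ is at most $\lambda_i$ for every $i$.
For each $\epsilon>0$, their image can be covered by $C\sum_{i=0}^P\lambda_1\cdots\lambda_i\,\epsilon^{-i}$ balls of radius $\epsilon$.
\end{itemize}
Each type in Section \ref{sec:low}, and each of its slices, is defined by boundedly many polynomial conditions of bounded degree.

The matrix $\nabla F_Q$ contains the block $-\mathrm{diag}(t)$, so its $P$th singular value is always at least $\delta$.
By Cramer's rule, $\nabla F_Q$ is the product of its selected submatrix and a matrix whose entries are at most one in absolute value. Therefore every type satisfies
\begin{equation}\label{eq:lamP}
\lambda_P\geq c\max\{\Lambda s,\delta\}.
\end{equation}

\begin{lem}\label{lem:local}
Let $\Lambda_0$ be large enough. For any slice $T_{w'}$, at most $C$ evaluations at accuracy $\delta$ determine a set $E\subset T_{w'}$ which contains all solutions in the slice and satisfies $|E|\leq C\delta^P/\lambda_T$.
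Here $C$ may depend on $\eta$.
\end{lem}

\begin{proof}
On the slice, $e_Q$ has Lipschitz constant at most $Cs$. For $r\geq1$ this is \eqref{eq:interp}.
For $r<1$ the map $q_Q$ is constant, so $J$ consists of the $u$-coordinates and $e_Q$ is constant on the slice.

Suppose that the solutions are covered by known nonempty subsets of $T_{w'}$ of diameter at most $D_m$. Initially we use the slice itself, with $D_0=C$.
In each subset choose a point and evaluate $e_Q$ there at accuracy $\delta$, obtaining $\widehat e$. The solutions in that subset belong to
$$
E'=\{w_J\in T_{w'}:|F_Q(w)+\widehat e-y|\leq\epsilon_m\},\qquad\epsilon_m=3\delta+CsD_m .
$$
Apply (F1) to the graph of $(F_Q+\widehat e-y)/\epsilon_m$ over $E'$, which lies in a bounded box.
It shows that $E'$ has at most $C$ components, and that two points of one component are joined in $E'$ by a path whose image under $F_Q$ has length at most $C\epsilon_m$.
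Along the slice, $F_Q$ expands lengths by a factor of at least $\lambda_P$. By \eqref{eq:lamP}, the components have diameter at most $D_{m+1}=C\epsilon_m/(\Lambda s)$.
They form the next cover. For large $\Lambda_0$,
$$
\epsilon_{m+1}\leq3\delta+C\epsilon_m/\Lambda\leq3\delta+\tfrac12v^{\eta/2}\epsilon_m .
$$
Since $\epsilon_0\leq C$ and $v\leq\delta$, we have $\epsilon_m\leq C\delta$ for $m=\lceil2/\eta\rceil$. Only boundedly many sets have been used up to then.
Let $E$ be the union of the sets $E'$ at that stage.

The Jacobian determinant of $F_Q$ on the slice is at least $\lambda_T$ in absolute value. Its fibres are therefore discrete, and by (F1) they have at most $C$ points.
The area formula gives $|E'|\leq C\epsilon_m^P/\lambda_T$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rule}]
All integrals in $y$ are over $[-1,1]^P$. Put $L=1+\log(1/v)$.

\emph{Unbiasedness.} Step 2 never discards a point of $S_t$, so its atoms estimate the integral of $H$ over the active leaves without bias.
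If a cube has a critical point, then $\delta\leq\Lambda s$. A critical solution would satisfy $|F_Q-y|\leq C_0s+2\delta\leq(C_0+2)\Lambda s$ and make the cube active.
In an inactive leaf, every solution thus lies in some type $T$, and has $w'\in\mathsf{W}_T$. By Campbell's formula, the atoms of $(Q,T)$ contribute on average
$$
\frac{|Q|}{\lambda_T}\int_{\mathsf{W}_T}\lambda_T\int_EH(x)k(x,u)\,dw_J\,dw'=|Q|\int_TH(x)k(x,u)\,dw .
$$
Summing over $T$ and using \eqref{eq:kernel} gives $\int_QH$.

\emph{Step 1.} We have $\|\nabla F_Q\|\leq C$. If $\Lambda s\leq1$, apply (F2) with $\lambda_1=\dots=\lambda_{P-1}=C$ and $\lambda_P=\epsilon=\Lambda s$.
The image of the critical points is covered by $C(\Lambda s)^{1-P}$ balls of radius $\Lambda s$. As $q_Q$ does not depend on $y$,
\begin{equation}\label{eq:active}
|\{y:Q\text{ is active}\}|\leq C\Lambda s .
\end{equation}
This is trivially true also when $\Lambda s>1$. The integral over $y$ of the cost of Step 1 is therefore at most
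$$
C\Lambda\sum_{n\leq n_\star}2^{n(d-r)}2^{nr\kappa}\leq C\Lambda v^{-1+(1-\kappa)r/d}\leq C\Lambda v^{-\zeta}.
$$

\emph{Step 2.} By \eqref{eq:active}, the total volume of the active leaves has integral at most $C\Lambda s_\star$.
The expected cost of the first evaluations thus has integral at most $C\Lambda s_\star^{1-\kappa}/v\leq C\Lambda v^{-\zeta}$.
A later accuracy satisfies $\delta/2<\delta'<s_\star$. It is used only at points with $|G_i(x)-y_i|\leq6\delta'$, where $i$ is an index with $t_i=\delta$.
Its expected cost therefore has integral at most $C(\delta')^{1-\kappa}/v$. This is at most $Cv^{-\zeta}$: use $\delta'<s_\star$ if $\kappa\leq1$, and $\delta'>v/2$ if $\kappa>1$.
There are at most $CL$ accuracies. Every atom satisfies $|G_i(x)-y_i|\leq3t_i$ for all $i$, so the expected number of atoms has integral at most $6^P$.

\emph{Step 3.} Apply (F2) on a slice, with bounds $2\lambda_1,\dots,2\lambda_P$ and $\epsilon=s+\delta$. By \eqref{eq:lamP} we have $\epsilon\leq C\lambda_P$,
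so $F_Q(T_{w'})$ is covered by $C\lambda_T\epsilon^{-P}$ balls of radius $\epsilon$. Hence the set of $y$ for which $w'\in\mathsf{W}_T$ has measure at most $C\lambda_T$, and
$$
\int\frac{|Q|\,|\mathsf{W}_T|}{\lambda_T}\,dy\leq C|Q| .
$$
The numbers $\lambda_i$ lie between $cv$ and $C$, so each cube has at most $CL^P$ types. Sum over all types and all dyadic cubes of generation at most $n_\star$.
The expected number of Poisson points in Step 3 then has integral at most $CL^{P+1}$. By Lemma \ref{lem:local}, each costs at most $C\delta^{-\kappa}\leq Cv^{-\zeta}$.

\emph{Second moment.} Let $\mathcal{N}(y)$ be the expected number of atoms. The atoms come from independently marked Poisson processes, and every weight is at most $Cv$. Thus
$$
|\bbE[\mu(H)]|\leq Cv\|H\|_\infty\mathcal{N}(y),\qquad\mathbb{V}\mathrm{ar}[\mu(H)]\leq Cv^2\|H\|_\infty^2\mathcal{N}(y).
$$
Take $K_t(y)=C\{1+\mathcal{N}(y)+v^\zeta\,\bbE[\text{cost}]\}$. Its integral is at most $C(\Lambda+L^{P+1})\leq Cv^{-\eta}$.
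\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chart}]
\emph{Finding the charts.} Sard's theorem \cite{sard} states that the critical values of a $C^k$ map from $\bbR^m$ to $\bbR^{m'}$ form a null set if $k\geq\max\{1,m-m'+1\}$.
Here $G\in C^d$. So for almost every $y$, and every nonempty $I$, the vector $(y_i)_{i\in I}$ is a regular value of $(G_i)_{i\in I}$ on the affine span of every face of $\sX$,
including $\sX$ itself and its vertices. Fix such a $y$. From now on constants may depend on $y$, on $\varphi$ and on the model.

Given $x_0\in\sX$, let $I=\{i:G_i(x_0)=y_i\}$, and consider the face which contains $x_0$ in its relative interior.
Among the free coordinates of that face, choose as many as $I$ has elements, so that the corresponding minor of $(\nabla G_i(x_0))_{i\in I}$ is nonsingular.
Let $J$ consist of all other coordinates, and let $A=\nabla\Theta(x_0)$. Then \eqref{eq:chart} holds for small $\varrho$.
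These conditions are open and $\sX$ is compact. So $\sX$ is covered by the open balls $B(x_0,\varrho)$ of finitely many charts with rational data and $B(x_0,3\varrho)\subset[-1,2]^d$.

Enumerate all such rational candidates. For $n=1,2,\dots$, compute $\widetilde G_n$ on $[-1,2]^d$.
Among the first $n$ candidates, accept those for which \eqref{eq:chart} holds for every $C^1$ map that differs from $\widetilde G_n$ by at most twice the bounds \eqref{eq:spline}.
Stop when the accepted balls cover $\sX$. As $r>1$, this happens at some finite $n_0$, and hence at finite cost.
The accepted charts are valid for $G$ and for every $\widetilde G_n$ with $n\geq n_0$. Below, $n_0$ is increased where needed, by an amount determined by the accepted charts and \eqref{eq:spline}.

\emph{One chart.} Extend $\varphi$ to a Lipschitz function on $\bbR^d$. Choose Lipschitz functions, supported in the balls $B(x_0,\varrho)$, which add up to one on $\sX$.
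It suffices to treat one of them, $\chi$. Let $\Theta_n$ be $\Theta$ with $G$ replaced by $\widetilde G_n$, and put
$$
\psi_n=\chi\varphi\prod_{i\notin I}f_i(\widetilde G_{n,i}-y_i),\qquad f(u)=\bbI_{[0,1]^J}(u_J)\prod_{i\in I}f_i(u_i),\qquad
\mathcal{I}_n=\int\psi_n(x)f(\Theta_n(x))dx .
$$
The index $n=\infty$ refers to $G$ itself. By the last condition in \eqref{eq:chart}, $\mathcal{I}_\infty$ is the contribution of $\chi$ to $\mathcal{I}(y)$.
By the second condition, the $\psi_n$ are uniformly Lipschitz and $|\psi_n-\psi_\infty|\leq Ch^r$, where $h=2^{-n}$.
By the first, the $\Theta_n$ are uniformly bi-Lipschitz on $B(x_0,3\varrho)$. So $\mathcal{I}_n=\int fW_n\,du$, where
$$
W_n(u)=\frac{\psi_n(x)}{|\det\nabla\Theta_n(x)|}\quad\text{if }u=\Theta_n(x)\text{ with }x\in B(x_0,3\varrho),
$$
and $W_n(u)=0$ otherwise.

Suppose that $u=\Theta_n(x)$ with $x\in B(x_0,\varrho)$. For large $n_0$, the contraction principle gives $x'$ with $\Theta_\infty(x')=u$ and $|x-x'|\leq Ch^r$.
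The same is true with the two maps exchanged. Since $\nabla G$ is H\"older with exponent $\min\{1,r-1\}$,
$$
\|\nabla\Theta_n(x)-\nabla\Theta_\infty(x')\|\leq Ch^{r-1}+Ch^{r\min\{1,r-1\}}\leq Ch^{r-1}.
$$
It follows that $|W_n-W_\infty|\leq Ch^{r-1}$ everywhere. In particular $\mathcal{I}_n\to\mathcal{I}_\infty$ and $|W_n-W_{n-1}|\leq Ch^{r-1}$.

To invert $\Theta_n$ at $u$, iterate $x\mapsto x-A^{-1}(\Theta_n(x)-u)$ from $x_0$. If there is a preimage in $B(x_0,\varrho)$,
the iterates remain in $B(x_0,2\varrho)$ and come within distance $h$ of it after $\mathcal{O}(n)$ steps.
Reading $\widetilde G_n$ on the ball of radius $h$ around the last iterate then determines the preimage exactly.
If the iterates leave $B(x_0,2\varrho)$, or no preimage is found, there is none in $B(x_0,\varrho)$. The cost is at most $Cnh^{-r\kappa}$.

\emph{The increments.} Let $\vartheta$ be smooth with values in $[0,1]$, zero on $(-\infty,1]$ and one on $[2,\infty)$.
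Put $f^\sharp(u)=f(u)\prod_{i\in I}\vartheta(u_i/h)$ and $f^\flat=f-f^\sharp$. Then $\int|f^\flat|\leq Ch^\alpha$, and
$$
\mathcal{I}_n-\mathcal{I}_{n-1}=\int f^\flat(W_n-W_{n-1})\,du+\int\big\{\psi_nf^\sharp(\Theta_n)-\psi_{n-1}f^\sharp(\Theta_{n-1})\big\}dx .
$$
Substitute $u=\Theta_n(x)$ in the second integral. The point $\Theta_{n-1}(x)$ has the same $J$-coordinates as $u$,
and its other coordinates differ from those of $u$ by at most $Ch^r\leq h/4$. By \eqref{eq:f} and the mean value theorem,
$\mathcal{I}_n-\mathcal{I}_{n-1}=\int D_n(u)du$ with $|D_n|\leq Cm_n$, where
$$
m_n(u)=h^{r-1}|f^\flat(u)|+h^r\,\bbI_{[h/2,1]^I\times[0,1]^J}(u)\Big(1+\sum_{i\in I}\frac1{u_i}\Big)\prod_{i\in I}u_i^{\alpha-1}.
$$
The function $m_n$ is known, and $\int m_n\leq Ch^{r-1+\alpha}$. Draw $u$ with density proportional to $m_n$ and return $D_n(u)\int m_n/m_n(u)$.
This estimator of the increment is unbiased, is bounded by $Ch^{r-1+\alpha}$, and costs at most $Cnh^{-r\kappa}$.
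The initial term $\mathcal{I}_{n_0}$ has a bounded estimator, obtained by drawing $u\in[0,1]^d$ with density proportional to $\prod_{i\in I}u_i^{\alpha-1}$.
Since $r\kappa<2(r-1+\alpha)$, Lemma \ref{lem:debias} applies with $V_n=h^{2(r-1+\alpha)}$ and $C_n=nh^{-r\kappa}$.
\end{proof}

\subsection{Results for the Lower Bound}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Fix an element of the cylinder, and let $j$ exceed all the constrained indices. Only the $j$th coordinate will be varied.
Note that a call at a level with $\delta_l<\epsilon$ costs more than $c\epsilon^{-\kappa}$.

\emph{Part 1.} Take $\sigma_j=1$ and $\sigma'_j=0$. For $y\in(0,t_0)$ the argument of $p$ lies in $[t_0,3t_0]$.
We have $p'(u)/p(u)=(a-1)/u-1/b$, so for small $t_0$ the derivative $p'$ does not vanish on this interval.
Hence (H2) holds with $\varepsilon_j=c4^{-j}$. The approximations agree at all levels with $\delta_l\geq2t_04^{-j}$, so (H3) holds with $n_j=\lfloor c4^{j\kappa}\rfloor$.
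Finally, $n_j\varepsilon_j^2\to\infty$ as $\kappa>2$.

\emph{Part 2.} Again take $\sigma_j=1$ and $\sigma_j'=0$. Write $h=h_j$, $k=2\pi/h$ and $z_0=y/t_0$.
The substitution $x_1=R^\sigma(z)$ gives $Z^\sigma(y)=\int_0^4p(t_0\Psi(z)-y)(R^\sigma)'(z)dz$. Therefore
$$
Z^\sigma(y)-Z^{\sigma'}(y)=\frac{c_0h^r}{j^2}\int_0^{3/2}p(t_0z-y)\{\chi(z)\sin kz\}'dz
=\frac{c\,h^{r-1}}{j^2}\Big\{\int_0^\infty u^{a-1}g(u)\cos(kz_0+ku)\,du+\mathcal{O}(h)\Big\},
$$
where $g(u)=e^{-t_0u/b}\chi(z_0+u)$. Since $g(0)=1$, the function $u^{a-1}\{g(u)-e^{-u}\}$ has bounded variation, uniformly in $z_0\in(0,1)$.
Its Fourier transform at $k$ is thus $\mathcal{O}(h)$. Also $\int_0^\infty u^{a-1}e^{-u+\mathrm{i}ku}du=\Gamma(a)(1-\mathrm{i}k)^{-a}$. As $a<1$, we obtain, uniformly in $y$,
$$
Z^\sigma(y)-Z^{\sigma'}(y)=c\,j^{-2}h^{r-1+a}\{\cos(kz_0+\pi a/2)+o(1)\}.
$$
The cosine exceeds $1/10$ in absolute value with probability above $9/10$. So (H2) holds with $\varepsilon_j=cj^{-2}h^{r-1+a}$.
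The approximations agree at all levels with $\delta_l\geq C_1h^r$, so (H3) holds with $n_j=\lfloor ch^{-r\kappa}\rfloor$.
The assumption on $\kappa$ gives $n_j\varepsilon_j^2\to\infty$.

\emph{Part 3.} Let $\sigma_j$ be uniformly distributed and independent of $y$. On the core of a cube of generation $j-1$, the sum $g_1+\dots+g_{j-1}$ is constant.
By following children with labels of the form $(m,0)$, one sees that every multiple of $t_{j-1}$ in $[0,t_0)$ occurs as such a constant, whatever the earlier coordinates are.
Given $y$, choose by a fixed rule a cube $Q'$ of generation $j-1$ whose constant $z$ satisfies $z\leq y<z+t_{j-1}$. Define $m$ by
$$
(m-2)t_j\leq y-z<(m-1)t_j .
$$
With probability $1-2/M_j$ we have $3\leq m\leq M_j$. In that case let $\sigma'$ be $\sigma$ with the bit $\tau_m$ of $Q'$ reversed; otherwise let $\sigma'=\sigma$.
For each $y$ this operation preserves the uniform law, so (H1) holds.

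Let $Q$ be the child of $Q'$ labelled $(m,1)$. The two forward maps agree outside $Q$, and so do their approximations at every level.
When $\tau_m=1$, \eqref{eq:tail} gives $G\leq z+(m-3)t_j+t_j\leq y$ throughout $Q$, so the likelihood vanishes there.
When $\tau_m=0$, it gives $0<G-y\leq2t_j$ on the core of $Q$, so the likelihood there is at least $ct_j^{a-1}$. By \eqref{eq:scales}, (H2) holds with
$$
\varepsilon_j=c\rho_j^dt_j^{a-1}=t_j^{a+o(1)} .
$$

The two runs of an algorithm coincide unless the run on $\sigma$ makes a call in $Q$ at a level with $\delta_l<3t_j$.
A budget of $ct_j^{-\kappa}$ does not allow any such call. A budget of $cN_jt_{j-1}^{-\kappa}$ allows at most $N_j/4$ calls at levels with $\delta_l<3t_{j-1}$.
Condition on $y$, on the random input, and on all of $\sigma$ except the labelling of the children of $Q'$. That labelling remains uniform.
Each of these calls reveals at most the label of one child, and the other calls reveal nothing about it.
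Uncovering at most $N_j/4$ entries of a uniform permutation, adaptively, finds the label $(m,1)$ with probability at most $1/4$. Thus (H3) holds with
$$
n_j=\big\lfloor c\max\{t_j^{-\kappa},\,N_jt_{j-1}^{-\kappa}\}\big\rfloor=t_j^{-\max\{\kappa,\,1-(1-\kappa)r'/d\}+o(1)} .
$$
The maximum in the exponent exceeds $2a$, so $n_j\varepsilon_j^2\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bcg}
{\sc Bachoc}, F., {\sc Cesari}, T. \& {\sc Gerchinovitz}, S. (2021). The sample complexity of level set approximation.
\emph{Proceedings of AISTATS, PMLR} {\bf 130}.

\bibitem{bbt}
{\sc Bayer}, C., {\sc Ben Hammouda}, C. \& {\sc Tempone}, R. (2024). Multilevel Monte Carlo with numerical smoothing for robust and efficient computation of probabilities and densities.
\emph{SIAM J. Sci. Comput.}, {\bf 46}.

\bibitem{bprf}
{\sc Beskos}, A., {\sc Papaspiliopoulos}, O., {\sc Roberts}, G. O. \& {\sc Fearnhead}, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes.
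\emph{J. R. Statist. Soc. Ser. B}, {\bf 68}, 333--382.

\bibitem{cjmt}
{\sc Chada}, N. K., {\sc Jasra}, A., {\sc Maama}, M. \& {\sc Tempone}, R. (2025). Unbiased parameter estimation for Bayesian inverse problems. arXiv:2502.03920.

\bibitem{ehm}
{\sc Elfverson}, D., {\sc Hellman}, F. \& {\sc M{\aa}lqvist}, A. (2016). A multilevel Monte Carlo method for computing failure probabilities.
\emph{SIAM/ASA J. Uncer. Quant.}, {\bf 4}, 312--330.

\bibitem{gnr}
{\sc Giles}, M. B., {\sc Nagapetyan}, T. \& {\sc Ritter}, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities.
\emph{SIAM/ASA J. Uncer. Quant.}, {\bf 3}, 267--295.

\bibitem{hst}
{\sc Haji-Ali}, A.-L., {\sc Spence}, J. \& {\sc Teckentrup}, A. L. (2022). Adaptive multilevel Monte Carlo for probabilities.
\emph{SIAM J. Numer. Anal.}, {\bf 60}, 2125--2149.

\bibitem{hjlt}
{\sc Heng}, J., {\sc Jasra}, A., {\sc Law}, K. J. H. \& {\sc Tarakanov}, A. (2021). On unbiased estimation for discretized models. arXiv:2102.12230.

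\bibitem{mcl}
{\sc McLeish}, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Meth. Appl.}, {\bf 17}, 301--315.

\bibitem{plaskota}
{\sc Plaskota}, L. (1996). \emph{Noisy Information and Computational Complexity}. Cambridge: CUP.

\bibitem{rhee}
{\sc Rhee}, C. H. \& {\sc Glynn}, P. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Op. Res.}, {\bf 63}, 1026--1043.

\bibitem{snj}
{\sc Saporiti}, R., {\sc Nobile}, F. \& {\sc Jasra}, A. (2026). Multilevel Markov chain Monte Carlo for a class of partially observed diffusions with noiseless observations. arXiv:2612.00241.

\bibitem{sard}
{\sc Sard}, A. (1942). The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.}, {\bf 48}, 883--890.

\bibitem{tww}
{\sc Traub}, J. F., {\sc Wasilkowski}, G. W. \& {\sc Wo\'zniakowski}, H. (1988). \emph{Information-Based Complexity}. New York: Academic Press.

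\bibitem{whitney}
{\sc Whitney}, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Math. J.}, {\bf 1}, 514--517.

\bibitem{yqks}
{\sc Yang}, Y., {\sc Quiroz}, M., {\sc Kohn}, R. \& {\sc Sisson}, S. A. (2022). A correlated pseudo-marginal approach to doubly intractable problems. arXiv preprint.

\bibitem{yomdin}
{\sc Yomdin}, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, {\bf 264}, 495--515.

\bibitem{yc}
{\sc Yomdin}, Y. \& {\sc Comte}, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics {\bf 1834}. Berlin: Springer.

\end{thebibliography}
\end{document}
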